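# A short proof of the two-stage ℓ₁ error bound under an explicit restricted isometry condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bound of [1] for the two-stage ℓ₁ method, with an explicit constant independent of the signal. Suppose that the second stage leaves $t$ coordinates unpenalized and that these miss at most $k\ge1$ indices of the support. The bound then holds under the restricted isometry property of order $2k$ with constant $\delta<k/\sqrt{(t+k)^2+k^2}$. The original statement gives no range for $\delta$, and a restriction of this kind cannot be avoided: for even $t$ we give a counterexample with $\delta=k/(t+k-1)$. If the order is raised to $t+2k$, the same argument works for all $\delta<1/\sqrt2$.

## I. INTRODUCTION

In Compressed Sensing, a sparse or nearly sparse vector $x^*\in\mathbb R^n$ is to be reconstructed from $y=Ax^*$, where $A\in\mathbb R^{m\times n}$ and $m<n$. The usual assumption on $A$ is the Restricted Isometry Property [2]. We say that $A$ satisfies $RIP(\delta,r)$, with $0\le\delta<1$, if
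$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$$
for every $v$ with at most $r$ nonzero entries.

### A. The ℓ₁ relaxation and its truncated version

Recovery by ℓ₁ minimization is classically proved by cutting the error into blocks of decreasing magnitude [3]. The sharp condition for $k$-sparse vectors, $RIP(\delta,2k)$ with $\delta<1/\sqrt2$, is due to Cai and Zhang [4]. They write the tail of the error as a convex combination of sparse vectors (see also [5]), apply a quadratic identity to that combination, and tune a free parameter.

Vaswani and Lu [6], Jacques [7], and Wang and Yin [8] studied the variant in which a set of coordinates is left unpenalized. Friedlander et al. [9] and Chen and Li [10] extended the methods of [3] and [4], respectively, to weighted penalties. Bandeira, Scheinberg and Vicente [11] project out the unpenalized columns and then invoke a recovery theorem for plain ℓ₁ minimization.

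### B. The two-stage error bound

In [1], the unpenalized set is read off from a first ℓ₁ minimization. Theorem III.1 of that paper asserts an ℓ₁ error bound under $RIP(\delta,\gamma s)$, provided that this set contains at least $(1-\gamma/2)s$ of the $s$ support indices. The admissible values of $\delta$ are not specified.

**If $\delta$ is only required to be below an absolute constant, that statement is false**, as Section IV shows. We prove it for $\gamma s\ge2$, with the same order of restricted isometry and the same hypothesis on the first stage, in the explicit range (4) below. This range is asymptotically optimal as $\gamma\to0$.

The proof uses no outside recovery theorem, null space property or decomposition of the error into sparse pieces. The restricted isometry property is applied once, to a single pair of vectors.

The inequality in our Lemma III.1 belongs to the theory of [4], and a head–tail bound with the same constant is used in [12]. What we contribute there is the short derivation. Its step (3) is the dual form of the polytope lemma of [4], [5]. Singling out the largest entries of a dual vector goes back to [2]. Inequalities (1) and (5) are standard; see [13, Ch. 6] and [3], [9].

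## II. THE TWO-STAGE ℓ₁ METHOD

We recall the method of [1], where "argmax" is printed for "argmin". Throughout, "largest" refers to absolute values, and ties are broken arbitrarily.

> **Algorithm 1** (two-stage ℓ₁)
>
> **Input:** $\rho\in(0,\frac12)$ such that $t=\rho m$ is an integer.
>
> **Step 0:** Take $x^{(0)}\in\operatorname{argmin}\{\|x\|_1: Ax=y\}$. Let $T$ index its $t$ largest entries.
>
> **Step 1:** Take $x^{(1)}\in\operatorname{argmin}\{\|x_{T^c}\|_1: Ax=y\}$.
>
> **Output:** $x^{(1)}$.

Here $x_U$ is the vector equal to $x$ on $U$ and to zero elsewhere. The results of Section III hold for every choice of minimizers, and indeed for every set $T$ of size $t$.

## III. MAIN RESULTS

Let $S$ be a set of $s$ indices. In [1] it is the support of $x^*$. We allow any set, so that nearly sparse signals are covered too. Put
$$G=S\setminus T,\qquad B=(S\cup T)^c .$$
These are the sets called $T_g^c$ and $T_b^c$ in [1]. We assume $\gamma s\ge2$, since below this order the restricted isometry property constrains only the lengths of the columns. We write
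$$k=\lfloor\gamma s/2\rfloor,\qquad q=t+k,\qquad\theta=\frac{\delta}{\sqrt{1-\delta^2}} .$$

Let $M=I-A^{\mathsf T}A$. Under $RIP(\delta,r)$, each principal submatrix of $M$ of size at most $r$ is symmetric with eigenvalues in $[-\delta,\delta]$. Hence
$$\langle Mu,z\rangle\le\delta\|u\|_2\|z\|_2\tag{1}$$
whenever $u$ and $z$ are supported in a common set of at most $r$ indices.

**Lemma III.1.** *Let $U$ be an index set and let $A$ satisfy $RIP(\delta,|U|+k)$. If $Ah=0$, $\|h_{U^c}\|_1\le b$ and $\|h_{U^c}\|_\infty\le b/k$, then*
$$\sqrt k\,\|h_U\|_2\le\theta b.\tag{2}$$

**Proof.** Let $w=Mh_U$, and let $L$ index the $k$ largest entries of $w$ outside $U$ (all of them if there are fewer). Let $\lambda$ be the largest $|w_i|$ outside $U\cup L$, or $0$ if there is none. Then
$$\sum_{i\notin U}w_ih_i\le\lambda b+\sum_{i\in L}(|w_i|-\lambda)\frac bk=\frac bk\|w_L\|_1.\tag{3}$$
In other words, $\langle w,h\rangle\le\langle w,z\rangle$ for $z=h_U+\frac bk\operatorname{sign}(w_L)$. Since $M$ is symmetric and $Mh=h$, inequality (1) on $U\cup L$ gives
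$$\|h_U\|_2^2=\langle Mh_U,h\rangle\le\langle Mh_U,z\rangle\le\delta\|h_U\|_2\sqrt{\|h_U\|_2^2+b^2/k}.$$
Thus $(1-\delta^2)\|h_U\|_2^2\le\delta^2b^2/k$. ∎

The main theorem follows by applying the lemma to the $k$ largest entries of the error.

**Theorem III.1.** *Suppose that $\gamma s\ge2$, that $|S\cap T|\ge(1-\gamma/2)s$, and that $A$ satisfies $RIP(\delta,\gamma s)$ with*
$$\delta<\frac{k}{\sqrt{q^2+k^2}},\qquad\text{equivalently}\qquad\theta<\frac kq.\tag{4}$$
*Then*
$$\|x^{(1)}-x^*\|_1\le\frac{2(1+\theta)}{1-\theta q/k}\,\|x^*_B\|_1 .$$

**Proof.** Put $h=x^{(1)}-x^*$ and $e=\|x_B^*\|_1$, so that $Ah=0$. By optimality at Step 1 and the triangle inequality,
$$\|x_G^*\|_1+e\ \ge\ \|x^{(1)}_{T^c}\|_1\ \ge\ \|x_G^*\|_1-\|h_G\|_1+\|h_B\|_1-e,$$
and therefore
$$\|h_B\|_1\le\|h_G\|_1+2e.\tag{5}$$

Let $U$ index the $k$ largest entries of $h$, and set
$$a=\|h_U\|_1,\qquad b=\frac qk\,a+2e.$$
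The hypothesis on $T$ gives $|G|\le k$ and $|S\cup T|\le q$. Hence $\|h_G\|_1\le a$ and $\|h_{S\cup T}\|_1\le qa/k$. Together with (5), this yields $\|h\|_1\le a+b$, that is, $\|h_{U^c}\|_1\le b$. Also $\|h_{U^c}\|_\infty\le a/k\le b/k$.

Since $2k\le\gamma s$, Lemma III.1 applies and gives $a\le\sqrt k\|h_U\|_2\le\theta b$. Consequently $b\le(\theta q/k)b+2e$, and
$$\|h\|_1\le(1+\theta)b\le\frac{2(1+\theta)}{1-\theta q/k}\,e.\qquad∎$$

An absolute bound on $\delta$ suffices if the order of the restricted isometry property also accounts for $T$. One only has to include $T$ in $U$.

**Theorem III.2.** *Suppose that $\gamma s\ge2$, that $|S\cap T|\ge(1-\gamma/2)s$, and that $A$ satisfies $RIP(\delta,t+2k)$ with $\delta<1/\sqrt2$. Then*
$$\|x^{(1)}-x^*\|_1\le\frac{2\bigl(1+\theta\sqrt{q/k}\bigr)}{1-\theta}\,\|x^*_B\|_1 .$$

**Proof.** Keep $h$ and $e$ as above. Let $K$ index the $k$ largest entries of $h$ in $T^c$, and set $U=T\cup K$, $a=\|h_K\|_1$ and $b=a+2e$. By (5),
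$$\|h_{T^c}\|_1\le2\|h_G\|_1+2e\le a+b.$$
So $\|h_{U^c}\|_1\le b$, and again $\|h_{U^c}\|_\infty\le a/k\le b/k$. Lemma III.1 gives $a\le\sqrt k\|h_U\|_2\le\theta b$. Since $\theta<1$, we obtain $b\le2e/(1-\theta)$. Finally,
$$\|h\|_1\le\sqrt q\,\|h_U\|_2+b\le\bigl(1+\theta\sqrt{q/k}\bigr)b.\qquad∎$$

**Corollary III.1.** *Under the assumptions of either theorem, $x^{(1)}=x^*$ whenever $x^*_B=0$. This holds in particular when $S$ is the support of $x^*$.*

Under the assumptions of Theorem III.2, this corollary can also be obtained by combining [11, Theorem 4.2] with [4].

## IV. A COUNTEREXAMPLE FOR LARGER δ

We now show that (4) cannot be replaced by an absolute bound. The matrix is a rescaled projection of the kind used in [4, Proposition 4.2]. The signal is chosen so that Step 0 itself produces the set $T$, without ties.

**Proposition IV.1.** *Let $k,p\ge1$ be integers and put*
$$t=2p,\qquad s=q=t+k,\qquad\gamma=\frac{2k}s,\qquad\delta=\frac k{q-1}.$$
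*Let $m$ be an integer with $m>2t$ and $m\ge t+2k-2$, and put $\rho=t/m$. There are an $m\times(m+1)$ matrix $A$ satisfying $RIP(\delta,\gamma s)$ and a vector $x^*$ with support $S$ of size $s$ such that:*

1. *$x^{(0)}$, $T$ and $x^{(1)}$ are uniquely determined;*
2. *$|S\cap T|=(1-\gamma/2)s$ and $x_B^*=0$;*
3. *$x^{(1)}\ne x^*$.*

**Proof.** Let $N=t+2k-1$, so that $\delta=k/(N-k)$. Let $v\in\mathbb R^{m+1}$ equal $1$ on the first $N$ coordinates and $0$ elsewhere. Take as rows of $A$ an orthonormal basis of $v^\perp$, multiplied by $\sqrt{1+\delta}$. Then $\ker A=\mathbb Rv$ and
$$\|Ax\|_2^2=(1+\delta)\bigl(\|x\|_2^2-\langle v,x\rangle^2/N\bigr).$$
If $x$ is $2k$-sparse, then $\langle v,x\rangle^2\le2k\|x\|_2^2$. As $(1+\delta)(1-2k/N)=1-\delta$, the matrix satisfies $RIP(\delta,2k)$.

Let the first $N$ entries of $x^*$ be
$$\underbrace{\pm(2k+1),\dots,\pm(2k+p)}_{t},\quad\underbrace{1,2,\dots,k}_{k},\quad\underbrace{0,\dots,0}_{k-1},$$
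with both signs occurring in the first group, and let all other entries vanish. The feasible points are $x^*-cv$ with $c\in\mathbb R$. Each step therefore minimizes a sum of an odd number of terms $|x_i^*-c|$, and the unique solution is the median of the $x_i^*$ involved.

At Step 0, there are $p+k-1$ entries on each side of $1$, so $x^{(0)}=x^*-v$. Its first $t$ entries have modulus at least $2k$, and the others have modulus at most $k$. Hence $T=\{1,\dots,t\}$ and $|S\cap T|=s-k=(1-\gamma/2)s$.

At Step 1, the entries involved are $1,\dots,k$ and $k-1$ zeros. Their median is again $1$, so $x^{(1)}=x^*-v\ne x^*$. ∎

Since $x_B^*=0$, the error bound fails here for every constant, even one depending on $x^*$ and $A$. Fixing $k$, taking $m=4t$ and letting $t\to\infty$ gives counterexamples with $\rho=1/4$ and arbitrarily small $\delta$. They also contradict Lemma III.1 of [1], which would force $x_T^{(1)}=x_T^*$.

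To summarize, the bound under $RIP(\delta,2k)$ holds for $\delta<k/\sqrt{q^2+k^2}$ and, for even $t$, can fail at $\delta=k/(q-1)$. We do not settle the values in between. The ratio of the two thresholds tends to $1$ as $k/q\to0$, and hence as $\gamma\to0$, because $q\ge s$ gives $k/q\le\gamma/2$.
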